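# Trading Foreign Exchange Networks without a Model of Client Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A foreign exchange (FX) broker absorbs client orders and hedges them in a network of currency pairs whose parameters are constant and known. She pays for price impact, and her aversion to drift ambiguity gives a running quadratic cost of inventory. We construct an explicit strategy that uses no model of the client flow. We compare it, path by path, with a clairvoyant broker who knows every future order. Suppose there are no spreads and the convex impact costs grow between two powers larger than one, as under the square-root law. Then the strategy costs at most a constant times the clairvoyant cost. The constant does not depend on the number of currencies, the network, the covariance, or the horizon, and the growth condition is necessary for such a constant to exist. When bid–ask spreads are added, the best factor in the worst case over markets is of order $\log(T/\tau_*)/\log\log(T/\tau_*)$ for large $T/\tau_*$. Here $T$ is the horizon and $\tau_*$ is a characteristic hedging time of the market. The upper bounds extend to nonlinear transient impact. For temporary impact they also extend, with an extra factor, to full liquidation when client orders stop before the terminal date.

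## 1. Introduction

An FX broker does not choose her inventory. Clients send orders in many currencies, and she must decide how much of each to keep, in the hope that it nets against later orders, and how much to hedge. The hedge can be routed in many ways, because cross pairs are redundant and currencies are correlated. Each of these decisions depends on orders that have not yet arrived.

Cartea, Jaimungal, and Jia (2020) study this problem for a triplet of pairs. Their broker doubts the drift of the exchange rates, and this doubt leads her to hedge an illiquid pair with liquid ones. She has no doubts about her clients, whose orders are independent compound Poisson processes with known laws. Her price impact is linear and she pays no running spread.

In this paper we ask how much a broker loses if she knows nothing about her clients, in any number of currencies and with nonlinear trading costs. The benchmark is a clairvoyant broker who sees the entire order flow in advance and may pre-hedge it. She does at least as well as a broker with a correct statistical model. A bound against her therefore holds for all models of the flow at once, and it also limits what advance knowledge of client orders is worth.

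We work with arithmetic exchange rates and constant parameters, so that ambiguity aversion becomes a running quadratic cost of inventory. Our results are as follows.

- Without spreads, and with convex impact costs that grow between two powers larger than one, an explicit strategy is within a constant factor of the clairvoyant broker on every path. The constant depends only on the growth bounds (Theorem 4).
- This condition is exact. If a convex cost function violates it, no factor works for all markets built from rescalings of that function. A spread forces a factor of at least $\sqrt n/24$ in some market with $n$ foreign currencies, whenever $n$ is a power of two (Theorem 7).
- With both spreads and impact, the strategy loses a factor of order at most $\log(T/\tau_*)/\log\log(T/\tau_*)$. In the worst case over markets, no strategy improves on this order (Theorems 4 and 8).

The strategy first separates the past order flow into time scales. At each instant it solves one static convex problem, which divides every scale into a part to keep and a part to hedge. It then recombines the parts to hedge. The clairvoyant broker's past trades are always a feasible solution of the static problem, although our broker never sees them. Both the separation and the recombination use only the past.

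Work on hedging client flow usually fixes a stochastic model. Barzykin, Bergault, and Guéant (2022) treat many currencies through a Riccati approximation. Nutz, Webster, and Zhao (2023) solve a single-asset problem with linear transient impact. For nonlinear impact in portfolio choice, Bayraktar, Cayé, and Ekren (2018) obtain multi-asset asymptotics for small costs. Brokmann et al. (2025) find numerically that recalibrated linear strategies perform well.

The closest pathwise results come from online optimization. Goel and Hassibi (2023) find the best competitive controller for linear-quadratic systems. Goel et al. (2019) treat strongly convex holding costs with quadratic or Bregman movement costs. When the movement cost is a norm, Sellke (2020) obtains the factor $n+1$ in dimension $n$. For the Euclidean norm, Argue, Gupta, and Guruganesh (2020) obtain a factor of the order of the square root of the condition number. The last three papers let the holding cost change shape, whereas ours is only translated by the flow. We know of no earlier bound for non-quadratic trading costs that is free of both the dimension and the conditioning.

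Our analytic tools are classical. We use square functions and a one-sided reproducing formula, as in McIntosh (1986) and Rychkov (1999). The hard markets in Section 5 adapt the constructions of Friedman and Linial (1993) and Bubeck et al. (2020) for chasing convex bodies.

Section 2 sets up the model, and Section 3 builds the strategy and states its guarantee. Section 4 adds a terminal date and transient impact. Section 5 gives the lower bounds and Section 6 concludes. The longer proofs are in the appendices.

## 2. Model Setup

### 2.1 Speed of trading, order flow, and inventory

There are $n$ foreign currencies, one reference currency, and $m$ traded pairs. The order flow is any càdlàg function $F:[0,\infty)\to\mathbb R^n$. The value $F(t)$ is the initial inventory plus all client orders filled by time $t$. The broker sells pair $e$ at a locally integrable speed $\nu_e(t)$, so her inventory is

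$$q=F-B\,\mathcal I\nu,\qquad \mathcal I\nu(t)=\int_0^t\nu(u)\,du. \tag{1}$$

Column $e$ of the $n\times m$ matrix $B$ is the position created by one unit of pair $e$. A triplet has $n=2$ and $m=3$, and its three columns are linearly dependent. We allow any matrix $B$. In particular, $B=I$ keeps one account for each pair, as in Cartea, Jaimungal, and Jia (2020). Flows, speeds, and inventories are set to zero at negative times.

### 2.2 Spreads and temporary impact

Trading pair $e$ at speed $v$ costs $s_e|v|+c_e(v)$ per unit of time, where $s_e\ge0$ is the half-spread.

**Assumption 1.** Each impact cost $c=c_e$ is finite, even, convex, and zero only at $0$. There are constants $1<p_-\le p_+<\infty$ and $L\ge1$, common to all pairs, such that

$$L^{-1}\lambda^{p_-}c(v)\le c(\lambda v)\le L\lambda^{p_+}c(v)\qquad(\lambda\ge1,\ v\in\mathbb R). \tag{2}$$

Linear impact, $c_e(v)=a_ev^2$, and square-root impact, $c_e(v)=a_e|v|^{3/2}$, satisfy the assumption whatever the coefficients $a_e>0$. So do costs that cross over from one law to the other. Throughout, $K$ denotes a constant that depends only on $(p_-,p_+,L)$ and may change from line to line. Convexity and (2) give $c(v+v')\le K(c(v)+c(v'))$.

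### 2.3 Ambiguity aversion and the broker's cost

Under the reference measure the exchange rates have increments $\sigma\,dW_t$. We write $\Sigma=\sigma\sigma^\intercal$, which may be singular. As in Cartea, Donnelly, and Jaimungal (2017), the broker also entertains drifts $\sigma\kappa_t$, and penalizes them by $1/\varphi$ times the relative entropy.

Suppose that the flow is independent of $W$, and that the inventory is bounded and depends only on the flow. Her worst-case expected gain from holding the inventory is then

$$\inf_\kappa\mathbb E^{\kappa}\!\int_0^T\!\Big(q^\intercal\sigma\kappa+\frac{|\kappa|^2}{2\varphi}\Big)dt=-\frac\varphi2\,\mathbb E\!\int_0^T q^\intercal\Sigma q\,dt,$$

which is attained at $\kappa=-\varphi\sigma^\intercal q$. Client fees do not depend on the hedge. We therefore put $R=\varphi\Sigma/2$ and $|q|_R^2=q^\intercal Rq$, and define the cost on each path as

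$$J_T(\nu;F)=\int_0^T\Big(|q|_R^2+\sum_e\big[s_e|\nu_e|+c_e(\nu_e)\big]\Big)dt. \tag{3}$$

A *market* consists of $B$, a positive semidefinite matrix $R$, and the trading costs.

### 2.4 The clairvoyant benchmark

The clairvoyant cost is $V_T(F)=\inf_\nu J_T(\nu;F)$. A strategy assigns a speed to every flow. It is *causal* if two flows that agree on $[0,t)$ receive the same speed almost everywhere on $[0,t]$. The *competitive ratio* $\rho_T$ of a market is the infimum of the numbers $\rho\ge1$ for which some causal strategy satisfies $J_T\le\rho V_T(F)$ for all $F$.

Spreads introduce a time scale. If $s_e>0$, let $v_e>0$ be the speed at which impact and spread cost the same, so that $c_e(v_e)=s_ev_e$. Let $\tau_*\in(0,\infty]$ be the supremum of the numbers such that

$$\tau_*^2\,|Bx|_R^2\le\sum_{e:\,s_e>0}\frac{s_e}{v_e}\,x_e^2\quad\text{for all $x$ supported on }\{e:s_e>0\}. \tag{4}$$

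With linear impact $s_e/v_e=a_e$, so $\tau_*$ is the shortest relaxation time of the linear-quadratic hedging problem in these pairs. We set

$$\mathcal L_T=1+\log^+(T/\tau_*).$$

If there are no spreads, then $\tau_*=\infty$ and $\mathcal L_T=1$.

## 3. Robust trading in a network of currency pairs

### 3.1 Separating the order flow into time scales

For $\tau>0$, define the exponential moving average and its residual by

$$P_\tau g(t)=\int_0^\infty e^{-u}g(t-\tau u)\,du,\qquad N_\tau=I-P_\tau .$$

These operators and $\mathcal I$ commute, and $N_\tau\mathcal I=\tau P_\tau$. Fix a bandwidth $\Lambda\ge1$. The value $\Lambda=1$ suffices when there are no spreads. We use four filters:

$$A_\tau=P_\tau^2N_{\Lambda\tau},\qquad \bar A_\tau=N_\tau P_\tau N_{\Lambda\tau},\qquad S_\tau=P_\tau N_{\Lambda\tau}^2,\qquad \bar S_\tau=\Lambda P_\tau P_{\Lambda\tau}N_{\Lambda\tau}.$$

The first two separate a signal into time scales and the last two recombine it. Filters with a bar act on positions, and the others act on speeds. All four use only the past.

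**Proposition 1.**

(i) $\bar A_\tau\mathcal I=\tau A_\tau$ and $\mathcal IS_\tau=\tau\bar S_\tau$.

(ii) $A_\tau$ and $S_\tau$ are convolutions with measures of total variation at most $2$ and $4$, respectively. Moreover, $\int_0^T|A_\tau g|\le2\min(1,T/\tau)\int_0^T|g|$.

(iii) For $g\in L^2$, the integrals $\int_{1/j}^j\bar S_\tau\bar A_\tau g\,\frac{d\tau}\tau$ converge in $L^2$ to $Zg$ as $j\to\infty$, where

$$Z=\int_0^\infty\frac{(\Lambda u)^3}{(1+u)^3(1+\Lambda u)^3}\,\frac{du}u\ \ge\ \frac{1+\log\Lambda}{94}.$$

*Proof.* Part (i) follows from $N_\tau\mathcal I=\tau P_\tau$. Part (ii) holds because $P_\tau$ has a probability kernel bounded by $1/\tau$.

For (iii), the Fourier symbol of $\bar S_\tau\bar A_\tau$ is $z(i\tau\omega)$, where $z(u)=(\Lambda u)^3(1+u)^{-3}(1+\Lambda u)^{-3}$. This function is holomorphic on the closed right half-plane. It is $O(|u|^3)$ at zero and $O(|u|^{-3})$ at infinity. By Cauchy's theorem, $\int_0^\infty z(i\tau\omega)\,d\tau/\tau=Z$ for every $\omega\ne0$. Plancherel's theorem and dominated convergence give the limit.

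Finally, $Z$ increases with $\Lambda$ and equals $1/30$ at $\Lambda=1$. Since $z\ge1/64$ on $[1/\Lambda,1]$, we also have $64Z\ge\log\Lambda$. Adding this to $30Z\ge1$ gives the bound. ∎

Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of $L^1$ and $H=L^2$ on $(0,\infty)$ with the measure $d\tau/\tau$. Put $\gamma=6\max(2,p_+)$.

**Proposition 2.** Let $G$ be any of $A,\bar A,S,\bar S$. Let $c$ satisfy Assumption 1, or let $c(v)=v^2$. For every real signal $g$ and every $H$-valued signal $b$,

$$\int_0^Tc\big(\|(G_\tau g(t))_\tau\|_2\big)dt\le K\Lambda^\gamma\int_0^Tc(g(t))\,dt, \tag{5}$$

$$\int_0^Tc\big(\mathbf Gb(t)\big)dt\le K\Lambda^\gamma\int_0^Tc\big(\|b(t)\|_2\big)dt,\qquad \mathbf Gb=\lim_{j\to\infty}\int_{1/j}^jG_\tau b_\tau\,\frac{d\tau}\tau. \tag{6}$$

The limit exists in $L^1[0,T]$ whenever the right side of (6) is finite.

The proof is in Appendix A.

### 3.2 The strategy

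At time $t$ the broker takes three steps.

1. She computes $f_\tau(t)=\bar A_\tau F(t)$ for all $\tau>0$.

2. With $\eta=\Lambda^{-\gamma}/Z$, she minimizes
$$\Gamma_t(b)=\int_0^\infty\big|f_\tau(t)-\tau Bb_\tau\big|_R^2\,\frac{d\tau}\tau+\sum_e\Big[c_e(\|b_e\|_2)+\eta\,s_e\|b_e\|_1\Big] \tag{7}$$
over $b=(b_1,\dots,b_m)\in H^m$, omitting the last term when $s_e=0$. We write $b(t)$ for the minimizer of least norm, and put $b(t)=0$ if $f(t)\notin H^n$.

3. She trades at the speed
$$\nu^\Lambda=Z^{-1}\,\mathbf Sb. \tag{8}$$

**Proposition 3.** For every flow, $b(t)$ exists for almost every $t$ and is measurable in $t$, and $\int_0^T\Gamma_t(b(t))\,dt<\infty$. The strategy (8) is well defined and causal. It is a Borel function of the flow.

The proof is in Appendix B.

Problem (7) has a simple form when there are no spreads. If the $c_e$ are differentiable and no $b_e$ is zero, the first-order condition reads

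$$b_\tau=\big(D+\tau^2B^\intercal RB\big)^{-1}\tau B^\intercal Rf_\tau,\qquad D=\operatorname{diag}\Big(\frac{c_e'(\|b_e\|_2)}{2\|b_e\|_2}\Big).$$

For linear impact, $D=\operatorname{diag}(a_e)$. In general the broker acts as if impact were linear, and recalibrates its $m$ coefficients at every instant to her activity across all time scales.

### 3.3 Comparison with the clairvoyant broker

**Theorem 4.** Under Assumption 1, for every market, flow, horizon, and bandwidth,

$$J_T(\nu^\Lambda;F)\le K\Big(\Lambda^{2\gamma}+\frac{\mathcal L_T}{1+\log\Lambda}\Big)V_T(F), \tag{9}$$

where $K$ depends only on $(p_-,p_+,L)$. In particular:

(i) If there are no spreads, the strategy with $\Lambda=1$ satisfies $J_T\le KV_T(F)$ for all $F$ and all $T$.

(ii) In general, the strategy with $\Lambda=\mathcal L_T^{1/(4\gamma)}$ satisfies

$$J_T\le K\,\frac{\mathcal L_T}{1+\log\mathcal L_T}\,V_T(F)\qquad\text{for all }F.$$

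The proof is in Appendix C.

Because (9) holds on every path, we may take expectations under any law of the flow. The same strategy is thus within the stated factor of the optimum for Poisson, self-exciting, or trending clients. In each such model, learning all future orders reduces the optimal expected cost by at most that factor.

The bound also tolerates moderate changes in the parameters. Suppose that each term of (3) is multiplied by a process with values in $[1/\vartheta,\vartheta]$, for example because costs are proportional to exchange rates that stay in a band. Then the factor grows by at most $\vartheta^2$.

## 4. Terminal date and transient impact

### 4.1 Liquidation by a terminal date

Cartea, Jaimungal, and Jia (2020, Proposition 3) show that their optimal strategy ceases to be admissible if full liquidation is enforced while client orders keep arriving. We therefore let the broker stop accepting orders a time $\Delta$ before the terminal date.

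**Proposition 5.** Let Assumption 1 hold and let $0<\Delta<T$. Add to (3) a lower semicontinuous penalty $\ell(q(T))\in[0,\infty]$, which may enforce $q(T)=0$. Consider flows that are constant on $[T-\Delta,T]$. Suppose the broker follows $\nu^\Lambda$ until $T-\Delta$ and then solves the remaining deterministic problem. Then (9) holds for the costs including $\ell$, with the extra factor $(T/\Delta)^{p_+-1}$. This factor cannot be improved for power costs.

*Proof.* The remaining problem has a minimizer whenever its value is finite, because its objective is coercive and weakly lower semicontinuous on $L^{p_-}$.

Put $T_1=T-\Delta$, $\mu=\max(1,T_1/\Delta)$, and $\omega(t)=T_1-\mu(t-T_1)$. Take any speed $\nu$ of finite cost, with inventory $q$. On $(-\infty,T_1]$ let $d=\nu-\nu^\Lambda$ and $y=B\mathcal Id$, so that $y$ is the difference between the two inventories.

After $T_1$, one option for the broker is the speed $\nu(t)+\mu\,d(\omega(t))$. It gives the inventory $q(t)+y(\omega(t))$, which equals $q(T)$ at time $T$ because $\omega(T)\le0$. By a change of variables and (2), its running cost is at most

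$$K\mu^{p_+-1}\big(J_T(\nu;F)+J_{T_1}(\nu^\Lambda;F)\big).$$

Now apply (9) on $[0,T_1]$ and use $\mu\le T/\Delta$.

For the last claim, take one pair with cost $|v|^p$ and $R=0$, and require $q(T)=0$. Let a single order of size $\pm1$ arrive at $T_1$. The clairvoyant cost is $T^{1-p}$. For one of the two signs, a causal broker has $|q(T_1)|\ge1$ and pays at least $\Delta^{1-p}$. ∎

### 4.2 Transient impact

In the model of Alfonsi, Fruth, and Schied (2010), impact is a nonlinear function of an exponentially decaying sum of past trades. Its running cost has the form $\hat c(P_\theta\nu_e)$, where $\theta>0$ is the decay time. For square-root impact, $\hat c(v)$ is a multiple of $|v|^{3/2}$.

**Proposition 6.** Add to the integrand of (3) any finite number of terms $\hat c(P_\theta\nu_e)$, each with its own pair, decay time, and function $\hat c$ satisfying Assumption 1. For each of them, add $\hat c(\|w_\theta b_e\|_2)$ to (7), where $w_\theta(\tau)=\tau/(\tau+\theta)$. Then Theorem 4 holds, with $K$ again depending only on $(p_-,p_+,L)$.

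*Proof.* Appendix B is unchanged. We check that each new term satisfies the two estimates of Appendix C.

For Step 1, put $g=w_\theta b_e$, so that $b_{e,\tau}=(1+\theta/\tau)g_\tau$. Proposition 1(i) gives $(\theta/\tau)P_\theta S_\tau=N_\theta\bar S_\tau$. Hence

$$P_\theta\mathbf Sb_e=P_\theta\mathbf Sg+N_\theta\bar{\mathbf S}g.$$

Jensen's inequality and (6) give $\int_0^T\hat c(P_\theta\nu^\Lambda_e)\le K\Lambda^\gamma\int_0^T\hat c(\|g\|_2)$.

For Step 2, put $y=P_\theta\nu_e$. Then $A_\tau\nu_e=A_\tau y+(\theta/\tau)\bar A_\tau y$, and so

$$w_\theta(\tau)\,|A_\tau\nu_e|\le|A_\tau y|+|\bar A_\tau y|.$$

The competitor used in Step 2 is bounded in absolute value by $|A_\tau\nu_e|$. By (5), the time integral of its new term is at most $K\Lambda^\gamma\int_0^T\hat c(y)$. ∎

## 5. Performance of the best causal strategy

We now show that neither the growth condition nor the logarithmic loss is an artifact of our strategy. The hard flows have independent random signs. The lower bounds therefore also apply, in expectation, to a broker who knows the law of the flow.

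Let $c$ be a finite, even, convex function that is zero only at $0$. Let $\mathfrak M(c)$ be the class of markets in which the total trading cost of each pair has the form $a_e\,c(v/\beta_e)$, with $a_e,\beta_e>0$.

**Theorem 7.** The ratio $\rho_T$ is bounded over all horizons and all markets in $\mathfrak M(c)$ if and only if $c$ satisfies (2) for some $1<p_-\le p_+<\infty$ and $L$. More precisely:

(i) Suppose that the lower bound in (2) fails for every $p_->1$ and every $L$, as it does when $c$ includes a spread. Then for every power of two $n$, some market in $\mathfrak M(c)$ with $n$ foreign currencies has $\rho_T\ge\sqrt n/24$ for some $T$.

(ii) Suppose that the upper bound in (2) fails for every $p_+$ and every $L$. Then $\rho_T$ is unbounded even over markets with one pair.

**Theorem 8.** Let $p>1$ and $\mathcal L\ge1$. There is a market with trading cost $|v|+|v|^p$ in every pair, and a horizon with $\mathcal L_T\le\mathcal L$, such that

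$$\rho_T\ge\frac1{144}\,\frac{\mathcal L}{1+\log\mathcal L}.$$

Both theorems are proved in Appendix D. Theorems 4 and 8 together determine the worst competitive ratio with spreads and power impact, up to a constant that depends only on $p$.

The hard markets have risk factors with very different hedging times. With a spread, the clairvoyant broker covers all the factors with one cheap basket, while a causal broker pays the spread again each time a factor is revealed. With impact alone, trading the entire basket early is expensive, and this advantage stays bounded.

## 6. Conclusions

We showed that a broker with known, constant market parameters needs no model of her clients to hedge within a constant factor of perfect foresight. This holds in every currency network when there are no spreads and impact costs grow between two powers larger than one, and that growth condition is necessary. With spreads, the worst-case loss is of order $\log(T/\tau_*)/\log\log(T/\tau_*)$.

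We did not optimize the constants, and they are large. We also did not test the strategy numerically. The lower bounds for spreads use many currencies and badly conditioned covariances, so a particular market may admit a much better ratio. The best constant under the square-root law remains open, as does the case of a broker who can steer the flow through her quotes.

## Appendix A. Proof of Proposition 2

In this appendix $C$ denotes an absolute constant.

**Kernels.** The operator $G_\tau$ is convolution with $\tau^{-1}h(t/\tau)$, where $h$ vanishes for $t<0$. Up to a factor of at most $\Lambda$, the operator $G_1$ is a product of three filters of type $P$ or $N$, with at least one of each type. The factor of type $N$ gives $\int h=0$.

Expanding $N=I-P$ writes $h$, up to the same factor, as a signed sum of at most four functions. Each is a convolution $w$ of one, two, or three exponential densities with means in $\{1,\Lambda\}$. Every such density is at most $e^{-t/\Lambda}$, so $w(t)\le(1+t)^2e^{-t/\Lambda}$. On $(0,\infty)$ we have $w'=(w_0-w)/\theta$. Here $w_0$ is the convolution with one factor, of mean $\theta\ge1$, removed, and $w_0=0$ if no factor remains. Therefore

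$$|h(t)|+|h'(t)|\le M(1+t)^{-3}\quad(t>0),\qquad M=C\Lambda^6.$$

Together with $\int h=0$, this gives $|\hat h(\omega)|\le CM\min(|\omega|,|\omega|^{-1})$.

**Bounds in $L^r$.** We use the Hilbert-valued Calderón–Zygmund theorem (Benedek, Calderón, and Panzone 1962; Stein 1970, Chapter II, Theorem 5). Let $\mathcal K\in L^2(\mathbb R;H)$ be $C^1$ away from $0$, and suppose that $\|\hat{\mathcal K}\|_2\le M$ and $\|\mathcal K'(t)\|_2\le M/t^2$. The theorem states that convolution with $\mathcal K$ maps $L^r(\mathbb R)$ to $L^r(\mathbb R;H)$ with norm at most $C_rM$, for every $1<r<\infty$.

Take $\mathcal K(t)=\big(1_{[1/j,j]}(\tau)\,\tau^{-1}h(t/\tau)\big)_\tau$. It vanishes for $t<0$, and

$$\|\hat{\mathcal K}(\omega)\|_2^2\le\int_0^\infty|\hat h(\tau\omega)|^2\frac{d\tau}\tau\le CM^2,\qquad\|\mathcal K'(t)\|_2^2\le t^{-4}\int_0^\infty u^3h'(u)^2du\le CM^2t^{-4}.$$

Letting $j\to\infty$ shows that $g\mapsto(G_\tau g)_\tau$ has norm at most $CC_rM$ on $L^r$. The same holds for the time-reversed kernel. By duality, $\mathbf G$ is bounded from $L^r(\mathbb R;H)$ to $L^r(\mathbb R)$, with norm at most a constant depending on $r$ times $M$. The limit in (6) exists in $L^r$, because $1_{[1/j,j]}b\to b$ in $L^r(\mathbb R;H)$.

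All these operators are causal, so we may set their inputs to zero after $T$. Taking $r=2$ proves the proposition for $c(v)=v^2$.

**General costs.** We follow the interpolation argument of Zygmund (1956). Put $r_0=(1+p_-)/2$ and $r_1=p_++1$. Let $\mathcal T$ be either operator, divided by $K\Lambda^6$ so that its norms on $L^{r_0}$ and $L^{r_1}$ are at most one. Write $|\cdot|$ for the relevant pointwise norm.

An input $g$ supported on $[0,T]$ with $\int c(|g|)<\infty$ lies in $L^{r_0}$, by (2). Splitting $g$ at the level $\lambda$ gives

$$\operatorname{Leb}\{|\mathcal Tg|>2\lambda\}\le\int_{|g|>\lambda}\Big(\frac{|g|}\lambda\Big)^{r_0}+\int_{|g|\le\lambda}\Big(\frac{|g|}\lambda\Big)^{r_1}.$$

Multiply by $c(4\lambda)$ and sum over $\lambda\in2^{\mathbb Z}$. The left side then dominates $\int c(|\mathcal Tg|)$. On the right side, a point where $|g|=x>0$ contributes at most

$$Kc(x)\Big[\sum_{\lambda<x}(\lambda/x)^{p_--r_0}+\sum_{\lambda\ge x}(x/\lambda)^{r_1-p_+}\Big]\le Kc(x),$$

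by (2). Thus $\int c(|\mathcal Tg|)\le K\int c(|g|)$. Undoing the normalization costs a factor $K\Lambda^{6p_+}$, again by (2). ∎

## Appendix B. Proof of Proposition 3

The flow is locally bounded. Hence (5) with $c(v)=v^2$ shows that $f\in L^2([0,T];H^n)$. Whenever $f(t)\in H^n$, the functional $\Gamma_t$ is convex, coercive, finite at $0$, and lower semicontinuous by Fatou's lemma. Its minimizers form a nonempty closed convex set, which has a unique element of least norm.

For $\delta>0$, let $b^\delta$ minimize $\Gamma_t(b)+\delta\|b\|_2^2$. Consider two inputs $f,\tilde f\in H^n$ with minimizers $b^\delta,\tilde b^\delta$, and put $d_\tau=\tau B(b^\delta_\tau-\tilde b^\delta_\tau)$. Adding the two optimality inequalities, with their quadratic remainders, gives

$$\int|d_\tau|_R^2\frac{d\tau}\tau+\delta\|b^\delta-\tilde b^\delta\|_2^2\le\int(f_\tau-\tilde f_\tau)^\intercal R\,d_\tau\,\frac{d\tau}\tau.$$

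So $b^\delta$ is a Lipschitz function of $f(t)$. As $\delta\downarrow0$, it converges in $H^m$ to the minimizer of least norm, and its norm never exceeds the norm of that minimizer. This proves that $b(t)$ is measurable.

Next, $\Gamma_t(b(t))\le\Gamma_t(0)$, and the right side is integrable on $[0,T]$. By Proposition 2, (8) is well defined. Each of the three steps is causal, so the strategy is causal.

Finally, fix $1<r\le\min(2,p_-)$. By dominated convergence, $b^\delta\to b$ in $L^r([0,T];H^m)$. Thus $F\mapsto\nu^\Lambda$ is a pointwise limit of continuous maps from $L^2[0,T]$ to $L^r[0,T]$, and it is Borel. ∎

## Appendix C. Proof of Theorem 4

**Step 1: the broker's cost is controlled by the static problems.** We claim that

$$J_T(\nu^\Lambda;F)\le K\Lambda^\gamma\int_0^T\Gamma_t(b(t))\,dt. \tag{10}$$

Put $a_\tau=f_\tau-\tau Bb_\tau$. By Proposition 1(i),

$$\bar S_\tau\bar A_\tau F=\bar S_\tau a_\tau+B\,\mathcal IS_\tau b_\tau.$$

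Multiply by $Z^{-1}R^{1/2}$, integrate over $[1/j,j]$ against $d\tau/\tau$, and let $j\to\infty$. By Propositions 1(iii) and 2, the inventory $q^\Lambda$ of the strategy satisfies

$$R^{1/2}q^\Lambda=Z^{-1}\,\bar{\mathbf S}(R^{1/2}a)\qquad\text{a.e. on }[0,T].$$

Recall that $Z^{-1}\le30$. Apply (6) with $c(v)=v^2$ to each coordinate and sum. This gives

$$\int_0^T|q^\Lambda|_R^2\,dt\le K\Lambda^\gamma\int_0^T\!\!\int_0^\infty|a_\tau|_R^2\,\frac{d\tau}\tau\,dt.$$

For each pair, (6) and (2) give $\int_0^Tc_e(\nu_e^\Lambda)\le K\Lambda^\gamma\int_0^Tc_e(\|b_e\|_2)$. Proposition 1(ii) gives

$$s_e\int_0^T|\nu^\Lambda_e|\le\frac{4s_e}Z\int_0^T\|b_e\|_1=4\Lambda^\gamma\,\eta s_e\int_0^T\|b_e\|_1.$$

The sum of these three bounds is (10).

**Step 2: any hedge gives a good competitor in the static problems.** Let $\nu$ be any speed with $J=J_T(\nu;F)<\infty$, and let $q$ be its inventory. Put $\alpha_\tau=\bar A_\tau q$ and $\beta_\tau=A_\tau\nu$. Since $F=q+B\mathcal I\nu$, Proposition 1(i) gives

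$$f_\tau=\alpha_\tau+\tau B\beta_\tau. \tag{11}$$

Let $\tau_0=\min(\tau_*,T)$, which also satisfies (4). We remove from $\beta$ the small trades at short time scales. Define

$$\beta''_{e,\tau}(t)=\beta_{e,\tau}(t)\,1\big\{s_e>0,\ \tau<\tau_0,\ |\beta_{e,\tau}(t)|\le v_e\tau_0/\tau\big\},\qquad\beta'=\beta-\beta''.$$

Without spreads, $\beta'=\beta$. We bound the three terms of $\int_0^T\Gamma_t(\beta'(t))\,dt$ in turn.

*Inventory term.* By (11), $f_\tau-\tau B\beta'_\tau=\alpha_\tau+\tau B\beta''_\tau$. Applying (5) to the coordinates of $R^{1/2}q$ shows that $\alpha$ contributes at most $K\Lambda^\gamma J$. For $\tau<\tau_0$, inequality (4) gives

$$\tau^2|B\beta''_\tau|_R^2\le\frac{\tau^2}{\tau_0^2}\sum_{e:\,s_e>0}\frac{s_e}{v_e}(\beta''_{e,\tau})^2\le\frac\tau{\tau_0}\sum_es_e|\beta_{e,\tau}|.$$

By Proposition 1(ii), the integral of the right side over $t\le T$ and $\tau<\tau_0$ is at most $2J$.

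*Impact term.* We have $\|\beta'_e\|_2\le\|\beta_e\|_2$. By (5), this term contributes at most $K\Lambda^\gamma J$.

*Spread term.* Fix a pair with $s_e>0$. By Proposition 1(ii), the scales $\tau\ge\tau_0$ satisfy

$$\int_{\tau_0}^\infty\!\!\int_0^Ts_e|\beta_{e,\tau}|\,dt\,\frac{d\tau}\tau\le2\Big(\log\frac T{\tau_0}+1\Big)\int_0^Ts_e|\nu_e|\,dt=2\mathcal L_T\int_0^Ts_e|\nu_e|\,dt.$$

If $\tau<\tau_0$ and $\beta'_{e,\tau}\neq0$, then $x=|\beta_{e,\tau}|$ exceeds $v_e\tau_0/\tau$. By (2) and the definition of $v_e$,

$$s_ex\le L\,(v_e/x)^{p_--1}c_e(x)\le L\,(\tau/\tau_0)^{p_--1}c_e(x).$$

Jensen's inequality and Proposition 1(ii) give $\int_0^Tc_e(\beta_{e,\tau})\le\int_0^Tc_e(2\nu_e)$. The power of $\tau/\tau_0$ is integrable against $d\tau/\tau$ on $(0,\tau_0)$. Hence, after summing over the pairs, the short scales contribute at most $K\eta J\le KJ$.

Altogether,

$$\int_0^T\Gamma_t(\beta'(t))\,dt\le\big(K\Lambda^\gamma+2\eta\mathcal L_T\big)J. \tag{12}$$

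**Step 3: conclusion.** For almost every $t$ we have $\Gamma_t(b(t))\le\Gamma_t(\beta'(t))$. Combine (10) and (12), and use $\Lambda^\gamma\eta=Z^{-1}\le94/(1+\log\Lambda)$. Taking the infimum over $\nu$ gives (9).

Part (i) is the case $\Lambda=\mathcal L_T=1$. In part (ii), $\Lambda^{2\gamma}=\mathcal L_T^{1/2}$ and $1+\log\Lambda\ge(1+\log\mathcal L_T)/(4\gamma)$, which gives the stated factor. ∎

## Appendix D. Proofs of Theorems 7 and 8

**Lemma 9.** Let $u_1,\dots,u_k\in\{\pm1\}^n$ be orthogonal. Suppose that for every $\varepsilon\in\{\pm1\}^k$ there is $x\in[-1,1]^n$ with $u_j^\intercal x=\varepsilon_j$ for all $j$ and $\sum_i|x_i|\le X$. Fix $t_1>0$, and put $t_j=(k+1)^{j-1}t_1$ and $T=t_{k+1}$.

Consider the market with $B=I$ and $R=\sum_ju_ju_j^\intercal/(kt_j)$. Let every pair have the same total trading cost $c\ge0$, where

$$c(v)\ge|v|-\frac1{4nT}\ \text{ for all }v,\qquad c(v)\le2|v|\ \text{ for }|v|\le1/t_1.$$

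Then $\rho_T\ge k/(16X+8)$.

*Proof.* Draw independent uniform signs $\varepsilon_j$, and let the order $\varepsilon_ju_j/n$ arrive at time $t_j$. This order changes $u_j^\intercal q$ by $\varepsilon_j$ and leaves the other $u_i^\intercal q$ unchanged.

The clairvoyant broker sells $x$ at constant speed on $[0,t_1]$, at a cost of at most $2X$. Then $|u_j^\intercal q|\le1$ before $t_j$, and $u_j^\intercal q=0$ from $t_j$ on. Her inventory cost is at most $\sum_jt_j/(kt_j)=1$. Hence $V_T\le2X+1$ for every choice of signs.

For a causal broker, $q(t_j-)$ does not depend on $\varepsilon_j$. So $|u_j^\intercal q(t_j)|\ge1$ with probability at least $1/2$. On this event, consider the interval $[t_j,t_{j+1})$, which has length $kt_j$. If $|u_j^\intercal q|\ge1/2$ throughout, she pays at least $1/4$ in inventory cost. Otherwise she trades a total volume of at least $1/2$, and pays at least $1/2-nT/(4nT)=1/4$. Her expected cost is therefore at least $k/8$. ∎

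**Proof of Theorem 7.** Condition (2) is invariant under rescaling, so it is sufficient by Theorem 4(i). Necessity follows from parts (i) and (ii).

(i) Suppose that some $D>1$ satisfied $c(Dv)\ge2Dc(v)$ for all $v$. Iterating would give the lower bound in (2), with $p_-=1+1/\log_2D$ and $L=2D$. So for every $D>1$ there is $v_0>0$ with $c(Dv_0)<2Dc(v_0)$.

Take $k=n$, $T=1/(4n)$, $t_1=T(n+1)^{-n}$, and $D=1/t_1$. By convexity, the rescaled cost $c(v_0v)/c(v_0)$ is at least $|v|-1$ everywhere and at most $2|v|$ on $[-D,D]$.

Let the $u_j$ be the rows of a Hadamard matrix, and put $x=n^{-1}\sum_j\varepsilon_ju_j$. This vector has Euclidean norm one, so we may take $X=\sqrt n$. Lemma 9 gives $\rho_T\ge\sqrt n/24$.

(ii) If $vc'(v)/c(v)$ were bounded, where $c'$ is the right derivative, the upper bound in (2) would hold. So after rescaling we may assume that $c(1)=1$ and $c'(1)=E$, with $E\ge1$ as large as we like.

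Take one pair, with $B=1$, $R=\sqrt E$, and $T=1+\sqrt E$. For a uniform sign $\varepsilon$, let $F(t)=\varepsilon t\,1\{t\ge1\}$. The constant speed $\varepsilon$ costs $\sqrt E/3+T\le7\sqrt E/3$.

A causal broker has $\varepsilon q(1)\ge1$ with probability at least $1/2$. Work on this event. If $\varepsilon q\ge1/2$ on all of $[1,T]$, she pays at least $E/4$. Otherwise $\int_1^t(\varepsilon\nu-1)\ge1/2$ for some $t\le T$. Since $c(v)\ge E(\varepsilon v-1)$, she then pays at least $E/2$. Her expected cost is at least $E/8$, so $\rho_T\ge3\sqrt E/56$. ∎

**Proof of Theorem 8.** Let $k$ be the integer part of $\mathcal L/(3(1+\log\mathcal L))$. If $k=0$, the claimed bound is less than one, and any market with $T\le\tau_*$ will do.

Otherwise take $n=2^k$, and index the foreign currencies by $\xi\in\{\pm1\}^k$. The vectors $u_j(\xi)=\xi_j$ are orthogonal. The unit vector $x$ at the index $\xi=\varepsilon$ satisfies $u_j^\intercal x=\varepsilon_j$ for all $j$, so we may take $X=1$.

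With $t_1=1$, the cost $|v|+|v|^p$ meets the conditions of Lemma 9. Hence

$$\rho_T\ge\frac k{24}\ge\frac{\mathcal L}{144(1+\log\mathcal L)}.$$

In this market $s_e=v_e=1$, and the largest eigenvalue of $R$ is $2^k/k$. Thus $T/\tau_*=(k+1)^k\sqrt{2^k/k}$, and

$$\mathcal L_T\le3k(1+\log k)\le\mathcal L.\qquad∎$$
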